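# Tight Overestimation Bounds for Constant Step-Size $Q$-learning under Every Zero-Mean Reward Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck and Srikant bounded the error of constant step-size $Q$-learning by the size of a noise-driven linear system times the horizon $H=1/(1-\alpha)$. We determine how far this bound can be improved, for discount factors $\alpha\ge 1/2$ and $A\ge2$ actions. Fix any zero-mean law of additive i.i.d. reward noise. In the synchronous algorithm with step-size $\epsilon$ and $N$ state-action pairs, the worst-case steady-state overestimate caused by the noise is, up to absolute constants, $H$ times the expected positive part of the largest of $N$ independent averages of $m/\epsilon$ noise samples, where $m=\min\{H,\log_A N\}$. Over laws of variance at most $\sigma^2$ this gives $\sigma H\sqrt{\epsilon N/m}$, so their factor $\sqrt N$ is nearly optimal for that class. In the asynchronous algorithm under their excitation condition, with frame length $L\ge2$, $\epsilon\le 1/L$, and controls that may react to rewards, the worst case over problems of all sizes is given instead by $L$ averages of $1/\epsilon$ samples. Finally, for deterministic rewards in $[0,1]$ and at least three states, the worst-case synchronous steady-state error is of order $H\min\{1,\sqrt{\epsilon(\ln N+H\ln A)}\}$.

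## 1. Introduction

$Q$-learning [1] estimates the optimal state-action values of a controlled Markov chain from samples. When the step-size is held fixed, the estimates generally keep fluctuating, and one would like to know how far from the truth they remain. Beck and Srikant [2] gave an elementary answer. Following Tsitsiklis [3], they split the error into a linear system $z_k$ driven by the noise and a remainder which contracts. The synchronous steady-state error is then at most $H\sup_kE\|z_k\|_\infty$, and a second moment calculation bounds this by $H\sqrt{\epsilon N}$ times the noise level. They observed that their step-size must therefore shrink in inverse proportion to $N$.

For bounded rewards, this bound has since been improved. Wainwright [4] and Chen et al. [5] replaced $N$ by $\ln N$. Li et al. [6] found the right power of the horizon. Their results correspond to an error of $H^{3/2}\sqrt\epsilon$, up to factors logarithmic in $N$ and in the running time, and they give a four-state example which matches it up to logarithms. Peng [7] recently proved a constant step-size bound of this order along a trajectory, again with a logarithmic factor. For a fixed chain, Zhang et al. [8] showed that ties between actions can create a bias of order $\sqrt\epsilon$.

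Less is known about other noise laws. Work on heavy-tailed rewards has concentrated on modifying the algorithm [9, 10]. For the standard algorithm with finite-variance noise, we know of no bound better than the one given by the argument of [2], and of no lower bound that is polynomial in $N$.

In this paper, we find the worst-case overestimate caused by reward noise for every zero-mean law. Let $\bar\xi_1,\dots,\bar\xi_M$ be independent averages of $n$ noise samples each, and define
$$\psi_M(n):=E\max_{a\le M}\bar\xi_a^{\,+}.$$
Since each entry of $z_k$ averages about $1/\epsilon$ samples, the decomposition in [2] suggests the answer $H\psi_N(1/\epsilon)$. For $\alpha\ge1/2$ and $A\ge 2$, we show that the answer, up to absolute constants, is
$$H\,\psi_N(\lceil m/\epsilon\rceil)\quad\text{(synchronous)},\qquad\qquad H\,\psi_L(\lceil 1/\epsilon\rceil)\quad\text{(asynchronous)}.$$
The first expression holds for each size of the state and action spaces. The second is the worst case over all sizes and all controls satisfying the excitation condition of [2], for $L\ge2$ and $\epsilon\le1/L$. For symmetric laws, the same expressions describe the two-sided error.

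Thus, whatever the law, the synchronous decomposition can be improved only by lengthening the averages by the factor $m=\min\{H,\log_AN\}$. The reason is that the maximum in the update can carry one lucky estimate to every other pair in about $(\log_AN)/\epsilon$ time slots. Each such round adds the largest fluctuation in the table to all of its entries, and the addition is remembered for $H/\epsilon$ slots. The same tools settle the deterministic-reward model of [2] in the synchronous case. There we remove the logarithmic gaps in the steady-state error and show that the extra power of $H$ found in [6] multiplies only $\ln A$.

Several ingredients come from earlier work. Overestimation by the maximum goes back to Thrun and Schwartz [11], and bias from adaptive sampling is studied in [12]. Lemma 2.1 is a one-sided version of an argument of Hoffmann-Jørgensen [13]. Collecting large weights along a path is familiar from last-passage percolation [14]. Deterministic envelopes, and a concave function of $Q$ as a variance certificate, appear in [7]. Restarting the noise-driven system in Section 3 follows [3].

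We treat the synchronous case in Section 2 and the asynchronous case in Section 3. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Synchronous $Q$-Learning

Consider a Markov decision problem with $S$ states, $A\ge2$ actions in each state, and discount factor $\alpha\in(0,1)$. We write $e=(i,u)$ for a state-action pair, $r(e)$ for its mean reward, $Q$ for the optimal $Q$-function, and $V(i)=\max_uQ(i,u)$. For a step-size $\epsilon\in(0,1)$, set
$$N=SA,\qquad H=\frac1{1-\alpha},\qquad d=\log_AN,\qquad m=\min\{H,d\},\qquad \rho=1-\frac\epsilon H .$$
Starting from a deterministic $\hat Q_0$, the algorithm is
$$\hat Q_{k+1}(e)=(1-\epsilon)\hat Q_k(e)+\epsilon\Big[r(e)+\xi_k(e)+\alpha\max_v\hat Q_k(j_k(e),v)\Big].\tag{1}$$
Here $j_k(e)$ is a sampled next state, and $\xi_k(e)$ is a copy of an integrable random variable $\xi$ with mean zero. All samples are independent. The model of [2] has $\xi=0$. The error is $\tilde Q_k=\hat Q_k-Q$, and the effect of $\hat Q_0$ on it decays at least as fast as $\rho^k$.

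Let $\bar Q_k$ be computed from the same initial value and next states, but without reward noise. The *error due to the reward noise* is $\Delta_k:=\hat Q_k-\bar Q_k$. If the transitions are deterministic, then $\bar Q_k\to Q$, so $\Delta_k$ is the entire steady-state error. From (1),
$$\Delta_{k+1}(e)\le(1-\epsilon)\Delta_k(e)+\epsilon\Big[\xi_k(e)+\alpha\max_v\Delta_k(j_k(e),v)\Big],\qquad\Delta_0=0.\tag{2}$$
The same inequality holds for $-\Delta_k$ with $-\xi$ in place of $\xi$. Hence our upper bounds on the overestimate $\|\Delta_k^+\|_\infty$ also apply to the underestimate, with the law of $-\xi$.

### 2.1. Useful Bounds

In statements involving $\psi$ we assume that $\xi$ is not identically zero.

**Fact 1.** *Let $b$ be a positive integer. If $M\le bM'$, then $\psi_{M'}(n)\ge\psi_M(n)/b$. If $n'\le bn$, then $\psi_M(n')\ge\psi_M(n)/b$.*

The first claim follows by splitting the maximum into $b$ groups. The second holds because, by Jensen's inequality, $\psi_M(n)$ is nonincreasing in $n$ and $n\psi_M(n)$ is nondecreasing.

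The next lemma shows that the single number $\psi_M(n)$ controls both the large and the small values of the noise.

**Lemma 2.1.** *Let $M\ge2$ and $n\ge1$, and put*
$$\psi=\psi_M(n),\qquad R=16n\psi,\qquad\theta=\frac{\ln M}{20n\psi},\qquad\xi'=\min\{\xi,R\}.$$
*Then*
$$E(\xi-R)^+\le\frac{3\psi}{M},\qquad\text{and}\qquad Ee^{s\xi'}\le e^{40s\psi}\quad\text{for }0\le s\le\theta.\tag{3}$$

**Proof.** Let $\mu=n\psi$ and $\Sigma_t=\xi_1+\dots+\xi_t$, where the $\xi_t$ are independent copies of $\xi$. The largest positive part among $M$ independent copies of this walk is a submartingale, with mean $\mu$ at time $n$. By Doob's inequality, with probability at least $3/4$ no copy exceeds $4\mu$ by time $n$. Therefore
$$P\Big(\max_{t\le n}\Sigma_t>4\mu\Big)\le\frac{\ln(4/3)}{M}\le\frac1{3M}.\tag{4}$$
Considering the disjoint events on which exactly one copy ends above $4\mu$, we also get
$$\mu\ge\tfrac34M\,E(\Sigma_n-4\mu)^+.\tag{5}$$

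Let $\mathcal B_t$ be the event that the $n-1$ terms other than $\xi_t$ have sum at least $-4\mu$ and that none of them exceeds $R$. The first requirement fails with probability at most $1/4$, since $E\Sigma_{n-1}^-=E\Sigma_{n-1}^+\le\mu$. The second fails with probability at most
$$P\Big(\max_{l\le n}|\Sigma_l|>8\mu\Big)\le \frac{E|\Sigma_n|}{8\mu}\le\frac14.$$
So $P(\mathcal B_t)\ge1/2$. The events $\mathcal B_t\cap\{\xi_t>R\}$ are disjoint, and on each of them $\Sigma_n-4\mu\ge\xi_t-R$. Thus $E(\Sigma_n-4\mu)^+\ge\frac n2E(\xi-R)^+$, and (5) gives the first bound in (3).

The walk $\Sigma'_t$ with increments $\min\{\xi_t,R\}$ lies below $\Sigma_t$. When it first exceeds $4\mu$, it is at most $20\mu$. Restarting it at that time and using (4) repeatedly, we obtain $P(\Sigma'_n>20\mu l)\le(3M)^{-l}$ for integers $l\ge1$. Since $e^{20\mu\theta}=M$,
$$\big(Ee^{\theta\xi'}\big)^n\le\sum_{l\ge0}M^{l+1}(3M)^{-l}=\tfrac32M\le M^2=e^{40n\theta\psi}.$$
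This is the second bound for $s=\theta$, and Jensen's inequality gives it for smaller $s$. $\square$

For fair $\pm1$ signs we have $n\psi\ge1/2$, so nothing is truncated. Since $\ln\cosh\theta\ge\min\{\theta,\theta^2\}/3$, (3) gives $120\psi\ge\min\{1,\theta\}$. This recovers the familiar estimate
$$\psi_M(n)\ge c\min\big\{1,\sqrt{(\ln M)/n}\big\}\qquad\text{for fair signs}.\tag{6}$$

### 2.2. Error Dynamics

Taking a norm at every step charges the error for all $N$ pairs at every step. Instead, we propagate an exponential moment of each entry, so that one step is charged only for the actions at the next state.

**Lemma 2.2.** *For each state $j$, let $\mathcal A_j$ be a nonempty set of at most $A'$ actions. Suppose that*
$$Y_{k+1}(e)\le(1-\epsilon)Y_k(e)+\epsilon\Big[\zeta+\alpha\max_{v\in\mathcal A_j}Y_k(j,v)\Big],$$
*where $(j,\zeta)=(j_k(e),\zeta_k(e))$ is independent of $Y_k$. Suppose that $\theta>0$ and a deterministic vector $G$ satisfy, for all $k$ and $e$,*
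$$E\exp\Big(\theta\zeta+\theta\alpha\max_{v\in\mathcal A_j}G(j,v)\Big)\le e^{\theta G(e)}.\tag{7}$$
*If $Y_0\le G+b_0$ for a constant $b_0\ge0$, then, with $\lambda=\theta/\epsilon$,*
$$Ee^{\lambda Y_k(e)}\le (A')^{H}\exp\big(\lambda G(e)+\lambda\rho^kb_0\big).$$

**Proof.** Suppose that $Ee^{\lambda Y_k(e)}\le e^{\lambda(G(e)+b_k)}$ for all $e$. Condition on $(j,\zeta)$ and apply Hölder's inequality with weights $1-\epsilon$ and $\alpha\epsilon$, whose sum is $\rho\le1$. Bounding the maximum of exponentials by their sum gives
$$E\big[e^{\lambda Y_{k+1}(e)}\mid j,\zeta\big]\le e^{\theta\zeta}\,e^{\lambda(1-\epsilon)(G(e)+b_k)}\Big(A'\,e^{\lambda(\max_{v\in\mathcal A_j}G(j,v)+b_k)}\Big)^{\alpha\epsilon}.$$
By (7), the hypothesis holds at time $k+1$ with $b_{k+1}=\rho b_k+\epsilon(\ln A')/\lambda$. Hence $b_k\le\rho^kb_0+H(\ln A')/\lambda$. $\square$

### 2.3. A Tree Example

Both synchronous lower bounds use one graph. Its states are $0,\dots,S_0-1$, where $1\le S_0\le S$, and its actions are $1,\dots,A$. The successor of $e=(i,u)$ is
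$$j(e)=\begin{cases}Ai+u,&\text{if }Ai+u<S_0,\\ 0,&\text{if }Ai+u\ge S_0\text{ and }u=A,\\ i,&\text{if }Ai+u\ge S_0\text{ and }u<A.\end{cases}$$
The pairs of the first kind form a tree rooted at $0$, of depth at most $1+\log_AS_0\le d$. We call the pairs of the third kind *loops*. Their number $N_0$ is $\lceil S_0/2\rceil$ if $A=2$, and at least $S_0(A-2)$ in general. So $N_0\ge S_0A/4$.

On this graph, consider the recursion
$$Y_{k+1}(e)=(1-\epsilon)Y_k(e)+\epsilon\Big[\zeta_k(e)+\gamma_k(e)\max_vY_k(j(e),v)\Big],\qquad Y_0=0.\tag{8}$$
The pairs $(\gamma_k(e),\zeta_k(e))$ are i.i.d. over $k$ and $e$, with $\gamma\in[0,1]$, $\beta:=E\gamma\in[\alpha^2,\alpha]$, and $E\zeta=0$.

Let $n=\lceil16m/\epsilon\rceil$, and let $(\gamma_t,\zeta_t)_{0\le t<n}$ be the data of one pair over $n$ consecutive slots. A *score* is an integrable random variable $U$, formed from these data and possibly from extra randomness, which is independent of $(\gamma_t)_{t<n}$ and satisfies
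$$E[\zeta_t\mid U,\gamma_{t+1},\dots,\gamma_{n-1}]=c_tU\qquad\text{with constants }c_t\ge1.\tag{9}$$

**Lemma 2.3.** *Let $\alpha\ge1/2$, and let $U^*$ be the largest positive part among $N_0$ independent copies of a score. Then*
$$\liminf_kE\|Y_k^+\|_\infty\ge cH\,EU^*.$$
*If $d\le H$, the same lower bound holds for $\liminf_k\min_eEY_k(e)$.*

**Proof.** See the appendix.

### 2.4. Error Bounds

We can now prove our main result for the synchronous algorithm.

**Theorem 2.4.** *Let $\xi$ have any zero-mean law, and let $\psi=\psi_N(\lceil m/\epsilon\rceil)$.*

*(a) For every problem with $S$ states and $A\ge2$ actions, and every $k$,*
$$E\|\Delta_k^+\|_\infty\le163\,H\psi.$$

*(b) For all $S\ge1$ and $A\ge2$, there is a problem with deterministic transitions and $r\equiv0$, not depending on $\xi$, $\epsilon$ or $\alpha$, such that for $\alpha\ge1/2$,*
$$\liminf_kE\|\Delta_k^+\|_\infty=\liminf_kE\|\tilde Q_k^+\|_\infty\ge cH\psi .$$
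*If also $\log_AN\le H$, then $\liminf_kE\tilde Q_k(e)\ge cH\psi$ at every pair $e$.*

**Proof.** (a) Apply Lemma 2.1 with $M=N$ and $n=\lceil m/\epsilon\rceil\le2m/\epsilon$. Let $Y_k$ solve (2) with equality, with $\xi_k(e)$ replaced by $\min\{\xi_k(e),R\}$. Define the scalar sequence
$$P_{k+1}=\rho P_k+\epsilon\sum_e(\xi_k(e)-R)^+,\qquad P_0=0.$$
By induction, $\Delta_k(e)\le Y_k(e)+P_k$. By (3), $EP_k\le3H\psi$, and the constant vector $G=40H\psi$ satisfies (7).

Lemma 2.2 gives $Ee^{\lambda\|Y_k^+\|_\infty}\le(N+1)A^He^{40\lambda H\psi}$. By Jensen's inequality,
$$E\|Y_k^+\|_\infty\le40H\psi+\frac\epsilon\theta(2\ln N+H\ln A)\le40H\psi+40m\psi\Big(2+\frac Hd\Big)\le160H\psi.$$

(b) Use the graph of Section 2.3 with $S_0=S$ and $r\equiv0$. Then $Q=0$, and we may take $\hat Q_0=0$. The algorithm is (8) with $\gamma\equiv\alpha$ and $\zeta=\xi$. By exchangeability, the average of the $n=\lceil16m/\epsilon\rceil$ noise samples is a score, with $c_t=1$. By Fact 1, $EU^*=\psi_{N_0}(n)\ge\psi/64$. Now apply Lemma 2.3. $\square$

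The last assertion of the theorem concerns a bias, so averaging over time or over independent runs does not remove it. For Gaussian noise of variance $\sigma^2$, the theorem gives the order $\sigma H\sqrt{\epsilon(\ln N)/m}$. Under a moment condition alone, the order is very different.

**Corollary 2.5.** *Let $\alpha\ge1/2$ and $1<p\le2$. The supremum of $\limsup_kE\|\Delta_k\|_\infty$, over problems with $S$ states and $A\ge2$ actions and over zero-mean laws with $E|\xi|^p\le\sigma^p$, is within absolute constant factors of*
$$\sigma H\,N^{1/p}(\epsilon/m)^{1-1/p}.$$

**Proof.** The inequality of von Bahr and Esseen [15] states that $E|\xi_1+\dots+\xi_n|^p\le2n\sigma^p$. Hence $\psi_M(n)\le2\sigma M^{1/p}n^{1/p-1}$, for both $\xi$ and $-\xi$.

Conversely, let $\xi$ take each of the values $\pm\sigma(Mn)^{1/p}$ with probability $1/(2Mn)$, and be zero otherwise. With probability at least $1/6$, exactly one of $Mn$ samples is nonzero and it is positive. So $\psi_M(n)\ge\frac16\sigma M^{1/p}n^{1/p-1}$. Apply Theorem 2.4. $\square$

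For $p=2$ and deterministic transitions, the argument of [2] gives $\sigma H\sqrt{\epsilon N}$. It can therefore be improved by the factor $\sqrt m\le\sqrt{\log_2N}$ and no further. If $S\le A$, it is already optimal up to a constant.

We next turn to the model of [2] itself, in which all of the noise comes from the transitions. The upper bounds below also apply to $\bar Q_k-Q$, so they can be added to Theorem 2.4(a) when both kinds of noise are present.

**Theorem 2.6.** *Let $\xi=0$ and $0\le r\le1$, and put $\Lambda=\ln(2N)+H\ln A$. For every problem, every $k$ and every $x>0$,*
$$E\|\tilde Q_k\|_\infty\le\rho^k\|\tilde Q_0\|_\infty+H\sqrt{\epsilon\Lambda/2},\tag{10}$$
$$P\big(\|\tilde Q_k\|_\infty\ge\rho^k\|\tilde Q_0\|_\infty+x\big)\le\exp\Big(\Lambda-\frac{2x^2}{\epsilon H^2}\Big).\tag{11}$$
*If $S\ge3$, $A\ge2$ and $\alpha\ge1/2$, the supremum of $\limsup_kE\|\tilde Q_k\|_\infty$ over such problems is within absolute constant factors of $H\min\{1,\sqrt{\epsilon\Lambda}\}$.*

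**Proof.** For $\theta>0$ and $0\le y\le H$, let
$$f(y)=\frac1\theta\ln\Big(1+\frac yH(e^{\theta H}-1)\Big).$$
This function is increasing and concave, and $e^{\theta f}$ is affine. Concavity and Hoeffding's lemma [16] give $y\le f(y)\le y+\theta H^2/8$. Fix $e$ and put $y=EV(j_k(e))$. By Jensen's inequality and concavity,
$$\frac1\theta\ln Ee^{\theta r(e)+\theta\alpha f(V(j_k(e)))}\le r(e)+\alpha f(y)\le(1-\alpha)f(Hr(e))+\alpha f(y)\le f(Q(e)).$$
So Lemma 2.2 applies to $Y=\hat Q$ with $G=f(Q)$, $A'=A$ and $b_0=\|\tilde Q_0\|_\infty$.

In the same way, it applies to $Y=H-\hat Q$ with $\zeta=1-r$ and $G=f(H-Q)$, when $\mathcal A_j$ consists of one optimal action. Summing over the pairs and the two signs, we get, for every $\lambda>0$,
$$Ee^{\lambda\|\tilde Q_k\|_\infty}\le\exp\big(\Lambda+\lambda\rho^k\|\tilde Q_0\|_\infty+\lambda^2\epsilon H^2/8\big).$$
Optimizing over $\lambda$ yields (10) and (11). Iterates started in $[0,H]$ remain there, so the steady-state error is also at most $H$.

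For the lower bound, take the graph with $S_0=S-2$ and reward $1/2$ at every pair. Add two absorbing states, with rewards $1$ and $0$. A graph pair moves to $j(e)$ with probability $\alpha$. Otherwise it *exits* to one of the absorbing states, chosen by a fair sign $\omega$. Then $Q=H/2$ on the graph. Starting from $\hat Q_0=Q$, the error on the graph obeys (8) with
$$\gamma=\alpha(1-\chi),\qquad\zeta=\tfrac12\alpha H\chi\omega,$$
where the exit indicator $\chi$ has mean $1/H$.

In a window of $n=\lceil16m/\epsilon\rceil$ slots, let the successive exits of a pair use signs $\omega_1,\omega_2,\dots$, drawn in advance and independently of the exit times. Put $J=\lceil2n/H\rceil$ and
$$U=\frac\alpha{4J}(\omega_1+\dots+\omega_J).$$
Then (9) holds with $c_t=2P(\text{fewer than }J\text{ exits precede slot }t)$, which is at least $1$ by Markov's inequality. So $U$ is a score.

Now $N_0\ge N/12$, $J\le1+34m/(\epsilon H)$, and $H(\ln N)/m=\max\{\ln N,H\ln A\}\ge\Lambda/3$. Fact 1 and (6) therefore give $EU^*\ge c\min\{1,\sqrt{\epsilon\Lambda}\}$. Lemma 2.3 completes the proof. $\square$

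By (11), from any $\hat Q_0$ with entries in $[0,H]$, a suitable constant step-size attains accuracy $x\le H$ with probability $1-\delta$ within
$$Cx^{-2}\big(H^4\ln A+H^3\ln(N/\delta)\big)\ln(2H/x)$$
iterations. The corresponding count in [6, Theorem 2] is the smallest $k$ with $k\ge Cx^{-2}H^4(\ln k)^4\ln(Nk/\delta)$.

## 3. Asynchronous $Q$-learning

We now observe a single trajectory. In slot $k$, only the visited pair $e_k=(x_k,u_k)$ is updated, using (1) with next state $x_{k+1}$ and reward $r(e_k)+\xi_k$. The noise $\xi_k$ is a copy of $\xi$, independent of the past and of $e_k$. The control may be randomized and may depend on everything observed so far, including the rewards.

Time is divided into frames of $L\ge2$ slots. We use the persistence of excitation condition of [2], with the rewards included in the history.

**Assumption 1.** *Let $K$ be the number of visits to the least visited pair during a frame. For every frame, the conditional expectation of $K$ given the history before that frame is at least $1$.*

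This forces $N\le L$. As in [2], we require $\epsilon\le1/L$. We again set $\Delta_k=\hat Q_k-\bar Q_k$, where $\bar Q_k$ is computed along the same trajectory from the mean rewards. Then (2) holds at the visited pair, and the other entries do not change.

Let $n=\lceil1/\epsilon\rceil$, and take $\psi$, $R$ and $\theta$ from Lemma 2.1 with $M=L$. An *epoch* consists of $n$ consecutive frames.

### 3.1. A Noise-Driven System

At the start of an epoch, set $z=0$. During the epoch, update only the visited entry, by
$$z_{k+1}(e_k)=(1-\epsilon)z_k(e_k)+\epsilon\min\{\xi_k,R\}.$$
The control can stop visiting a pair when its entry is large, so we need a bound that is uniform over the number of visits. Let $Z$ be the largest value of any entry of $z$ during the epoch, and put $B=520\psi$.

**Lemma 3.1.** *$E(Z-B)^+\le231\psi/L$.*

**Proof.** Fix a pair $e$ and $b\in\{1,\dots,L\}$. Let $\xi'_{(s)}$ be the truncated noise at the $s$th visit to $e$ in the epoch. By (3), the exponential of
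$$\theta\sum_{s\le l}(1-\epsilon)^{bn-s}\big(\xi'_{(s)}-40\psi\big)$$
is a supermartingale in time, where $l$ is the current number of visits, capped at $bn$. So this sum ever exceeds $x>0$ with probability at most $e^{-x}$.

Suppose that it does not. Since $1-\epsilon\ge4^{-\epsilon}$, we have $(1-\epsilon)^{n-1}\ge1/4$. Hence, for $(b-1)n<l\le bn$, the value of $z(e)$ after $l$ visits is at most
$$40\psi+\frac{4\epsilon x}\theta\le40\psi+\frac{160\psi x}{\ln L}.$$
There are at most $L^2$ choices of $(e,b)$. Taking $x=3\ln L+y$ gives $P(Z>B+160\psi y/\ln L)\le e^{-y}/L$. Integrate over $y\ge0$. $\square$

### 3.2. Error Dynamics

Consider an epoch that begins at time $k_0$ and ends at time $k_1=k_0+nL$. Let $Z'=(Z-B)^+$, and define
$$P_k=\epsilon\sum_{t=k_0}^{k-1}\big(Z'+(\xi_t-R)^+\big),\qquad D_k(e)=\Delta_k(e)-z_k(e)-HB-P_k.$$
Since $z_k(e)\le B+Z'$, we have
$$\|\Delta_k^+\|_\infty\le\|D_k^+\|_\infty+HB+P_k+B+Z'.\tag{12}$$
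Substituting this into (2) gives, at the visited pair,
$$D_{k+1}(e_k)\le(1-\epsilon)D_k(e_k)+\epsilon\alpha\|D_k^+\|_\infty.$$
The other entries of $D$ do not increase. Thus $\|D_k^+\|_\infty$ never exceeds its initial value $g_{k_0}$, where $g_k:=(\|\Delta_k^+\|_\infty-HB)^+$. Moreover, if $K_1,\dots,K_n$ are the values of $K$ in the frames of the epoch, then
$$\|D_{k_1}^+\|_\infty\le\big(\alpha+(1-\alpha)(1-\epsilon)^{K_1+\dots+K_n}\big)g_{k_0}.$$

Since $\epsilon K\le1$, we have $(1-\epsilon)^K\le1-\epsilon K/2$. By Assumption 1, the conditional mean of $(1-\epsilon)^{K_1+\dots+K_n}$ at the start of the epoch is at most $(1-\epsilon/2)^n<2/3$. By Lemma 3.1 and (3), $E(P_{k_1}+B+Z')\le C\psi$. So (12) yields
$$Eg_{k_1}\le\Big(1-\frac1{3H}\Big)Eg_{k_0}+C\psi.\tag{13}$$
This proves the first half of our main result for the asynchronous algorithm.

**Theorem 3.2.** *Let $\xi$ have any zero-mean law, let $L\ge2$ and $\epsilon\le1/L$, and put $\psi=\psi_L(\lceil1/\epsilon\rceil)$.*

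*(a) For every problem, every control satisfying Assumption 1, and every $k$,*
$$E\|\Delta_k^+\|_\infty\le CH\psi.$$

*(b) Let $\alpha\ge1/2$. In the problem with one state, two actions and $r\equiv0$, there is a control which uses both actions in every frame and for which*
$$\limsup_kE\|\Delta_k^+\|_\infty=\limsup_kE\|\tilde Q_k^+\|_\infty\ge cH\psi.$$

**Proof.** Since $g_0=0$, (13) gives $Eg_{k_0}\le CH\psi$ at the start of every epoch. Inequality (12) extends the bound to all times. For (b), see the appendix. $\square$

Combining the theorem with the estimates of $\psi$ in the proof of Corollary 2.5 gives the following.

**Corollary 3.3.** *Let $\alpha\ge1/2$, $L\ge2$, $\epsilon\le1/L$ and $1<p\le2$. The supremum of $\limsup_kE\|\Delta_k\|_\infty$, over problems of all sizes, controls satisfying Assumption 1, and zero-mean laws with $E|\xi|^p\le\sigma^p$, is within absolute constant factors of $\sigma HL^{1/p}\epsilon^{1-1/p}$.*

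For finite variance, the error is thus of order $\sigma H\sqrt{\epsilon L}$. In comparison, the leading term of the bound for transition noise in [2, Theorem 3.3] is $HL\sqrt{\epsilon N}$ times the noise level.

## 4. Conclusions

For $\alpha\ge1/2$ and at least two actions, we have found the worst-case overestimate that reward noise causes in constant step-size $Q$-learning, for every zero-mean law. Whether the step-size must shrink with the size of the problem depends on the noise. With deterministic rewards, a synchronous steady-state error of $x\le cH$ requires and allows a step-size of order $x^2/(H^2\Lambda)$. With rewards of finite variance, the part of the error due to reward noise requires and allows a step-size of order $x^2m/(\sigma^2H^2N)$, whenever this is below one. So the restriction noted in [2] is real for that class, up to the factor $m$.

Three limitations remain. For an individual asymmetric law, we have matched only the overestimate. The asynchronous results concern the error due to reward noise, and their lower bound uses a control that reacts to the rewards. Finally, the absolute constants in the lower bounds are very small, and we have not tried to optimize them.

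## 5. Appendix: Proofs of the Lower Bounds

### 5.1. Proof of Lemma 2.3

Put $\rho_\beta=1-\epsilon(1-\beta)$. Since $\beta\ge1/4$ and $1-\beta\le2/H$, we have $\rho_\beta\ge e^{-4\epsilon/H}$. Also $\epsilon n\le17H$, so $\rho_\beta^{2n}\ge c$. Let $q_k=\min_eEY_k(e)$. Taking expectations in (8) shows that $q_k\ge0$.

Fix $k$. Compute a score $U_a$ for each loop $a$ from slots $k,\dots,k+n-1$, and let $\mathcal U$ be the collection of scores. We choose a policy $\pi$ as a function of $\mathcal U$.

- If no score is positive, $\pi$ always uses action $A$.
- Otherwise, let $a^*$ be a loop with the largest score. At the state of $a^*$, the policy uses $a^*$. At the ancestors of that state, it follows the tree toward it. Elsewhere it uses action $A$.

The policy uses no loop other than $a^*$. Let $\Pi$ be the matrix defined by $(\Pi y)(e)=y(j(e),\pi(j(e)))$. Action $A$ either descends the tree or returns to the root. Hence, when $a^*$ exists, the path from any pair is at $a^*$ after $l$ steps whenever $l\ge\lfloor4d\rfloor$.

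Bounding the maximum in (8) below by the action of $\pi$ gives
$$Y_{t+1}\ge\Gamma_tY_t+\epsilon\zeta_t,\qquad\Gamma_t=(1-\epsilon)I+\epsilon\,\mathrm{diag}(\gamma_t)\Pi.$$
Given $\mathcal U$, the nonnegative matrices $\Gamma_t$, $t\ge k$, are independent of each other and of $Y_k$. They have mean $\Gamma=(1-\epsilon)I+\epsilon\beta\Pi$. Let $h_t$ be the vector equal to $c_tU_a$ at each loop $a$ and zero elsewhere. By (9), for $T\ge n$,
$$E[Y_{k+T}\mid\mathcal U]\ge\Gamma^T\,EY_k+\epsilon\sum_{t=0}^{n-1}\Gamma^{T-1-t}h_t,\tag{14}$$
where $\Gamma^T$ denotes the $T$th power. The rows of $\Gamma$ sum to $\rho_\beta$.

*Case $d>H$.* Take $T=n$. On the event $U^*>0$, the policy keeps $a^*$ fixed, so entry $a^*$ of (14) is at least $\epsilon n\rho_\beta^nU^*$. Since $\epsilon n\ge16H$, we get $E\|Y_{k+n}^+\|_\infty\ge cH\,EU^*$.

*Case $d\le H$.* Take $T=2n$, and expand
$$\Gamma^s=\rho_\beta^s\sum_lP\big(\mathrm{Bin}(s,\epsilon\beta/\rho_\beta)=l\big)\,\Pi^l.$$
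Fix a pair $e$ and consider $(\Pi^lh_t)(e)$. For $l=0$, it has mean zero. For $l\ge1$, it equals either $0$ or $c_tU^*$. For $l\ge\lfloor4d\rfloor$, it equals $c_tU^*$.

In (14) we have $s\ge n$, so the binomial has mean at least $\epsilon n/4\ge4d$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [17]. Therefore
$$q_{k+2n}\ge\rho_\beta^{2n}q_k+\tfrac12\epsilon n\rho_\beta^{2n}EU^*.$$
Since $1-\rho_\beta^{2n}\le4\epsilon n/H$, it follows that $\liminf_kq_k\ge\frac18\rho_\beta^{2n}H\,EU^*\ge cH\,EU^*$. $\square$

### 5.2. Proof of Theorem 3.2(b)

We may take $\hat Q_0=Q=0$. Let $J=\lceil1/(\epsilon L)\rceil$ and $n'=J(L-1)$. Then $\epsilon J\le2/L$ and $1/2\le\epsilon n'\le2$. Consequently,
$$(1-\epsilon)^J\ge\tfrac14,\qquad(1-\epsilon)^{n'}\ge\tfrac1{16},\qquad\kappa:=1-(1-\epsilon)^{n'}\ge\tfrac13.$$

*The control.* An *ordinary* frame uses action 1 for $L-1$ slots and then action 2 once. A *transfer* frame uses action 1 once and then action 2 for $L-1$ slots. Time is divided into periods of $2J$ frames, and the first $J$ frames of each period are ordinary.

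The controller then averages the $n'$ rewards that action 1 earned in those frames, and simulates $L-1$ independent copies of this average. Let $\mathcal B$ be the event that the observed average is positive and is the largest of the $L$, with ties broken uniformly. On $\mathcal B$, the last $J$ frames are transfer frames. Otherwise they are ordinary. By symmetry, $P(\mathcal B)\le1/L$, and each of the $n'$ rewards satisfies
$$E[\xi_t\mathbf 1_{\mathcal B}]=\eta:=\psi_L(n')/L.$$

*A linear lower bound.* In the update, replace the maximum by the value of action 2, except when action 2 is updated in a transfer frame. There, use the value of action 1. This gives a linear system $(X_k,W_k)\le(\hat Q_k(1),\hat Q_k(2))$.

Each period acts on the vector $(X/\alpha,W)$ by an affine map with a nonnegative matrix, and these maps are i.i.d. So the mean vector at the period boundaries obeys $y_{l+1}=\Phi y_l+b$. Both actions are used in every frame, so the linear part of each period is a strict contraction in the sup norm of $(X,W)$. Hence $\Phi^l\to0$.

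*The matrix $\Phi$.* In these coordinates, an update of action 1 has row sums equal to $1$. An update of action 2 has row sums at least $1-\epsilon(1-\alpha^2)\ge1-2\epsilon/H$. A period contains at most $3J$ updates of action 2 on average. Thus the row sums of $\Phi$ are at least $1-12/(HL)$.

During the first half of a period, $W$ retains at least $1/4$ of its initial value. So that value enters $X/\alpha$ with weight at least $\kappa/4$. At least $1/16$ of this weight survives the second half, and therefore $\Phi_{12}\ge1/192$.

*The vector $b$.* All rewards other than the $n'$ averaged ones are independent of $\mathcal B$, and they contribute zero in expectation. At mid-period, the $n'$ averaged rewards do not affect $W$. They contribute to $X$ a quantity $F$ with
$$EF=0,\qquad E[F\mathbf 1_{\mathcal B}]=\kappa\eta.$$

Off $\mathcal B$, the final coefficient of $F$ is $(1-\epsilon)^{n'}$ in $X$ and zero in $W$. On $\mathcal B$, it is at least $(1-\epsilon)^J\ge(1-\epsilon)^{n'}$ in $X$, and at least $\alpha\kappa/4\ge1/24$ in $W$. Hence $b_1\ge0$ and $b_2\ge\eta/72$.

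*Conclusion.* Put $\delta=\eta/144$ and $q=HL\delta/2304$, so that $12q/(HL)=\delta/192$. The bounds above show that $y=(q,q+\delta)$ satisfies $\Phi y+b\ge y$. Since $\Phi$ is nonnegative and $\Phi^l\to0$, we have $\liminf_ly_l\ge y$. Therefore
$$\limsup_kE\hat Q_k(2)\ge q=cH\psi_L(n').$$
Finally, $n'\le2\lceil1/\epsilon\rceil$, so Fact 1 gives $\psi_L(n')\ge\psi/2$. $\square$
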